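\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Identifiability of multivariate location-scale mixture models:\\ the sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate mixture models are often built from one density on $\R^p$ by giving each coordinate its own location and positive scale. We show that smoothness of the density alone can guarantee that all finite mixtures are identifiable: it suffices that the characteristic function be $O(\exp(-A\log^2|t|))$ for every $A$. For $p\ge2$ this threshold is sharp. For each fixed $A$ there are strictly positive Schwartz densities with this decay whose finite mixtures are not identifiable, although those of every one-dimensional margin are. Such densities are dense in $L^1$ among all densities.
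\end{abstract}

\section{Introduction}

Finite mixtures describe a population made up of several unobserved groups \cite{MP}. A common multivariate construction fixes one density, the kernel, and lets each group shift and rescale each coordinate. Shi, Zheng and Han \cite{SZH} used the logistic kernel of Malik and Abraham \cite{MA} in this way. They treated identifiability in one dimension, and in higher dimensions with a common scale vector, and they asked about unequal scale vectors. Shi \cite{Shi} recently answered this question through the complex singularities of the logistic distribution function. That work also treats a shape parameter and derivatives with respect to the parameters.

The groups can be recovered from data only if the model is identifiable. Yakowitz and Spragins \cite{YS} showed that this amounts to linear independence of the components. Independence is usually checked from explicit formulas, or from limits of ratios of tails or transforms, as in Teicher \cite{T63}, Holzmann, Munk and Gneiting \cite{HMG}, and Ho and Nguyen \cite{HN}. Product kernels reduce to their margins \cite{T67}. Some assumption is needed, because a uniform law is the average of the uniform laws on the two halves of its interval.

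We ask whether a bound on the smoothness of the kernel can replace these arguments, with no assumption on its form, symmetry, tails or dependence structure. It can, and in dimension $p\ge2$ we determine exactly which nonincreasing radial bounds on the characteristic function suffice. The threshold lies far below analyticity, so the logistic case is one instance of a general rule. It lies strictly above Schwartz regularity, and most of our work goes into proving this.

Related questions arise in harmonic analysis. On the line, two-scale refinement equations have no nonzero compactly supported $C^\infty$ solutions \cite{DL,DX}. Christensen and Lindner \cite{CL} and Bourouihiya \cite{B} proved linear independence of dilates and translates for several classes of functions, and \cite{B} conjectures it for every nonzero Schwartz function on the line. Our examples disprove the analogous statement in the plane with one dilation per coordinate. They say nothing about the line. For time-frequency shifts, a Schwartz function with a linear dependence was found in \cite{FPVV}.

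The idea of iterating a dependence relation while bounding trigonometric polynomials from below comes from work on time-frequency shifts, in particular that of Bownik and Speegle \cite{BS}. Infinite products of size $\exp(\pm c\log^2|t|)$ are familiar from Rvachev's functions \cite{R}. The contraction in Lemma~\ref{lem:seed} follows the idea of the index theorems for $q$-difference operators \cite{Bez}.

\section{Main results}

\subsection{Multivariate location-scale mixture models}

Let $f$ be a probability density on $\R^p$, with characteristic function $\varphi(t)=\int e^{it\cdot x}f(x)\,dx$. For $(\mu,\sigma)\in\Theta=\R^p\times(0,\infty)^p$ put
\[
f(x;\mu,\sigma)=\frac1{\sigma^1\cdots\sigma^p}\,
f\Big(\frac{x_1-\mu^1}{\sigma^1},\dots,\frac{x_p-\mu^p}{\sigma^p}\Big).
\]
This density has characteristic function $e^{it\cdot\mu}\varphi(\sigma t)$, where $\sigma t=(\sigma^1t_1,\dots,\sigma^pt_p)$. A finitely supported probability measure $\sum_i\pi_i\delta_{(\mu_i,\sigma_i)}$ on $\Theta$ defines the mixture $\sum_i\pi_if(x;\mu_i,\sigma_i)$. We call $f$ \emph{identifiable} if different measures always define different mixtures. The number of components is unrestricted.

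Throughout, $|t|$ is the maximum norm, $u_\pm=\max(\pm u,0)$ and $\log_+r=(\log r)_+$. A \emph{trigonometric polynomial} is a finite sum $\sum_jc_je^{it\cdot\mu_j}$ with complex coefficients and arbitrary frequencies $\mu_j\in\R^p$. Positive constants $c,C$ may change from line to line. They never depend on the order of a derivative.

\subsection{Identifiability}

\begin{thm}\label{thm:pos}
Let $p\ge1$ and $M(r)=\sup_{|t|\ge r}|\varphi(t)|$. If
\begin{equation}\label{eq:cond}
\liminf_{r\to\infty}\frac{\log M(r)}{\log^2r}=-\infty,
\end{equation}
where $\log0=-\infty$, then $f$ is identifiable.
\end{thm}

\begin{thm}\label{thm:neg}
Let $p\ge2$ and $A>0$. There is a density $f$ on $\R^p$ such that
\begin{enumerate}
\item[(i)] $f$ is a strictly positive Schwartz function;
\item[(ii)] $\varphi(t)=O(\exp(-A\log^2|t|))$ as $|t|\to\infty$;
\item[(iii)] every one-dimensional margin of $f$ is identifiable;
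\item[(iv)] $f$ is not identifiable.
\end{enumerate}
The densities with these properties are $L^1$-dense among all densities on $\R^p$.
\end{thm}

Together the theorems give an exact criterion.

\begin{cor}
Let $p\ge2$ and let $W:[0,\infty)\to[0,\infty)$ be nondecreasing. All densities on $\R^p$ with $\varphi(t)=O(e^{-W(|t|)})$ are identifiable if and only if
$\limsup_{r\to\infty}W(r)/\log^2r=\infty$.
\end{cor}

Condition \eqref{eq:cond} holds whenever $\varphi(t)=O(e^{-c|t|^a})$ for some $a>0$. This covers the normal, Student and full-dimensional stable kernels, their finite mixtures, and their convolutions with an arbitrary law. By integration by parts, it also holds if $\|\partial_k^lf\|_{L^1}\le e^{o(l^2)}$ as $l\to\infty$ for each $k$, which includes all Gevrey bounds. The logistic law, with distribution function $(1+\sum_ke^{-x_k})^{-1}$, is the law of $(\log E_0-\log E_k)_{k\le p}$ for independent standard exponentials. Hence
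\[
|\varphi(t)|=\Big|\Gamma\Big(1+i\sum_kt_k\Big)\prod_k\Gamma(1-it_k)\Big|
\le\prod_k\Big(\frac{\pi t_k}{\sinh\pi t_k}\Big)^{1/2},
\]
and Theorem~\ref{thm:pos} recovers the answer in \cite{Shi} to the question of \cite{SZH}.

We need six lemmas. The first two suffice for Theorem~\ref{thm:pos}, and the first is the criterion of \cite{YS} in Fourier form.

\begin{lem}\label{lem:rel}
The density $f$ is not identifiable if and only if there are distinct $\sigma_0,\dots,\sigma_d\in(0,\infty)^p$ and nonzero trigonometric polynomials $P_0,\dots,P_d$ with
\begin{equation}\label{eq:rel}
\sum_{j=0}^dP_j(t)\varphi(\sigma_jt)\equiv0.
\end{equation}
\end{lem}

\begin{proof}
Subtracting two representations of one mixture and grouping the terms by scale gives \eqref{eq:rel}. Conversely, \eqref{eq:rel} is a nontrivial complex linear relation among densities $f(\cdot;\mu,\sigma)$. Its real or imaginary part is a nontrivial real relation, whose coefficients sum to zero by integration. The positive and negative coefficients, once normalized, give two different measures with the same mixture.
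\end{proof}

\begin{lem}\label{lem:small}
Let $P\ne0$ be a trigonometric polynomial and let $\sigma_1,\dots,\sigma_d\in(0,\infty)^p$. For almost every $t$ there is $C_t$ such that
\[
|P(\sigma_{j_1}\cdots\sigma_{j_n}t)|\ge e^{-C_t(n+1)}
\qquad\text{for all }n\ge0\text{ and all }j_1,\dots,j_n.
\]
\end{lem}

\begin{proof}
Suppose $P$ has $N$ terms, and choose a direction on which its frequencies have distinct projections. Let $h$ be the restriction of $P$ to a line in this direction. The moduli of the coefficients of $h$ do not depend on the line. Invertibility of the Vandermonde matrix therefore gives $\max_{l<N}|h^{(l)}|\ge c$ at every point of every such line. The derivatives of order at most $N$ are uniformly bounded. So on each interval $I$ of a fixed small length there is $l<N$ such that $\operatorname{Re}h^{(l)}$ or $\operatorname{Im}h^{(l)}$ has modulus at least $c/4$ throughout $I$.

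Let $m$ be the measure of $I\cap\{|h|<\delta\}$, with $\delta$ small. If $l=0$, then $m=0$. If $l\ge1$ and $m>0$, this set contains $l+1$ points at mutual distances at least $m/(2l+1)$. The divided difference at these points gives $c\le C\delta m^{-l}$. By Fubini's theorem,
\[
\operatorname{meas}\{|t|\le r:\ |P(t)|<\delta\}\le Cr^p\delta^{1/N}\qquad(r\ge1,\ 0<\delta<1).
\]
Choose $K>1$ such that all coordinates of the $\sigma_j$ lie in $[K^{-1},K]$. The set of $|t|\le r$ for which some product of length $n$ gives a value of $|P|$ below $e^{-Ln}$ has measure at most $Cr^pd^nK^{2pn}e^{-Ln/N}$. This is summable for large $L$. Apply the Borel--Cantelli lemma, and note that for almost every $t$ none of the countably many values is zero.
\end{proof}

The construction for Theorem~\ref{thm:neg} takes place in the plane. We use functions that are even in each $t_k$, written in the coordinates $u=\log|t_1|$, $v=\log|t_2|$. The shift $(u,v)\mapsto(u+1,v-1)$ corresponds to a dilation whose orbits approach a coordinate axis at both ends. A recurrence whose coefficients vanish on the axes can therefore have solutions that decay at both ends of an orbit. These solutions vanish on the axes, so they are not characteristic functions. We shall use them to correct the characteristic function of a suitable product density.

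Fix $\varepsilon=10^{-3}$.

\begin{lem}\label{lem:b}
There are a trigonometric polynomial $Q(t)=\sum_{k=0}^{4000}\sin^2(\pi\theta_kt)$, positive for real $t\ne0$, a constant $\gamma>0$, and a positive function $b(u)=e^{-u^2}a(u)$ on $\R$ such that
\begin{gather}
b(u+1)=\gamma\,b(u)/Q(e^u),\label{eq:b1}\\
|\log b(u)+u_-^2|\le\varepsilon u_+^2+C.\label{eq:b2}
\end{gather}
For every real $u$, the function $\log a$ extends holomorphically to $|\zeta-u|\le ce^{-2u_+}$, and $|\log a(\zeta)-\log a(u)|\le1$ there. For each integer $m$,
\begin{equation}\label{eq:b3}
|(b^m)^{(l)}(u)|\le C_m^{l+1}\,l!\,e^{2l|u|}\,b(u)^m\qquad(l\ge0).
\end{equation}
\end{lem}

\begin{proof}
Write $\|x\|$ for the distance from $x$ to $\Z$. For an integer $q\ge1$, the set of $(\theta_1,\dots,\theta_{4000})\in[0,1]^{4000}$ with $\max_k\|q\theta_k\|<q^{-\varepsilon/2}$ has measure at most $Cq^{-2}$. So we can choose irrational $\theta_k$ with $\max_k\|q\theta_k\|\ge cq^{-\varepsilon/2}$ for all $q$. Put $\theta_0=1$, so that $Q>0$ on $(0,1)$. If $q$ is an integer nearest to $t\ge1$, then $\|q\theta_k\|\le\|t\theta_k\|+\|t\|$. Hence
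\[
ct^{-\varepsilon}\le Q(t)\le C\qquad(t\ge1).
\]
Write $Q(t)=e\gamma t^2E(t)$, where $E$ is even and entire and $E(0)=1$. Define
\[
a(u)=\prod_{j\ge1}E(e^{u-j})^{-1}.
\]
Then \eqref{eq:b1} is immediate. We have $\log E(e^s)=O(e^{2s})$ for $s\le0$, and
$2s-C\le-\log E(e^s)\le(2+\varepsilon)s+C$ for $s\ge0$. Summing over $s=u-j$ shows that $\log a$ is bounded for $u\le0$, and that
\[
u^2-C(u+1)\le\log a(u)\le(1+\varepsilon/2)u^2+C(u+1)\qquad(u\ge0).
\]
This proves \eqref{eq:b2}.

For small $c$, the derivative of $\log E(e^\zeta)$ is $O(e^{2s})$ on $|\zeta-s|\le ce^{-2s_+}$. For $s\le0$ this holds because $E$ is even and has no zero near $[0,1]$. For $s\ge0$ it holds because $|e^\zeta-e^s|\le2ce^{-s}$, so that $Q'(e^\zeta)$ is bounded and $|Q(e^\zeta)|\ge Q(e^s)/2$. Summing over $s=u-j$, and decreasing $c$, gives the claim about $\log a$. Cauchy's estimate on a disc of radius $ce^{-2|u|}$ gives \eqref{eq:b3}.
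\end{proof}

Let $D_1\psi(u,v)=\psi(u+1,v)$, $D_2\psi(u,v)=\psi(u,v+1)$ and $B=D_1D_2^{-1}$. The real span of the functions $\cos(\alpha e^u)\cos(\alpha'e^v)$, with $\alpha,\alpha'\in\R$, is a ring of real analytic functions. Let $\F$ be its field of fractions. The shifts act on $\F$ as automorphisms. Real measurable functions, modulo equality almost everywhere, form a vector space over $\F$. Define
\[
\cT=\{\psi:\ \text{the functions }B^n\psi,\ n\in\Z,\text{ span a finite-dimensional space over }\F\}.
\]
The class $\cT$ contains $\F$ and is closed under sums, products, $D_1^{\pm1}$ and $D_2^{\pm1}$. It contains $b(u)$ and $b(v)$ by \eqref{eq:b1}, and it contains every function fixed by some $B^N$ with $N\ge1$.

For $A\ge1$ let $\cG_A$ be the space of real smooth functions on $\R^2$ with
\[
\|\psi\|_A=\sup_{l_1,l_2\ge0}\ \sup_{u,v}\ |\partial_u^{l_1}\partial_v^{l_2}\psi(u,v)|\,
\exp\big(A(u^2+v^2)-(l_1+l_2)^2/A\big)<\infty.
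\]
These spaces decrease as $A$ grows. When applying Leibniz's rule we use that $\sum l_i^2\le(\sum l_i)^2$, and that $C^l(l!)^C=O(e^{\delta l^2})$ for every $\delta>0$. For instance, \eqref{eq:b2}, \eqref{eq:b3} and $2l|u|\le l^2/(2A)+2Au^2$ give the following fact.

\begin{itemize}
\item[(M)] For fixed $A$ and integers $m,n$, multiplication by $b(u+n)^m$ or by $b(v+n)^m$ maps $\cG_{A'}$ into $\cG_A$ when $A'$ is large enough.
\end{itemize}

All cutoff functions below are chosen in the Gevrey class of order two, so their $l$th derivatives are bounded by $C^{l+1}(l!)^2$.

Call a linear operator $R$ \emph{solvable} if $R\cT\subset\cT$ and, for every $A$, there is $A'$ with $\cG_{A'}\subset R\,\cG_A+\cT$. A product of solvable operators is solvable. The next lemma is the main step.

\begin{lem}\label{lem:key}
{\rm(a)} For every $A$ there is $A'\ge A$ such that each $\eta\in\cG_{A'}$ is a limit, in the norm $\|\cdot\|_A$, of elements of $\cT\cap\cG_A$.

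{\rm(b)} The operators $D_1-z$ and $D_2-z$, for real $z\ne0$, are solvable. So are $D_1+1/Q(e^u)$ and $D_2+1/Q(e^v)$.
\end{lem}

\begin{proof}
Fix $A$ and an integer $\nu\ge4000A$, and put $\beta=b^\nu$. Constants may depend on $\nu$, on $z$ and on the given function. We shall twice meet functions $F_n$, $n\in\Z$, whose derivatives of total order $l$ are bounded by
\begin{equation}\label{eq:term}
C^{l+1}(l!)^C\exp\Big(-\frac{\nu}{500}(u^2+v^2+n^2)+2l(|u|+|v|+|n|)+\frac{300\,l^2}{\nu}\Big).
\end{equation}
Since $2lx\le\nu x^2/1000+1000\,l^2/\nu$, such a bound implies
\begin{equation}\label{eq:norm}
\|F_n\|_A\le Ce^{-\nu n^2/1000}.
\end{equation}
We write $y=u_-+v_-$. Then $|u|+|v|=u+v+2y$, and \eqref{eq:b2} gives
\begin{equation}\label{eq:bb}
\beta(u)\beta(v)\le C\exp\big(-\nu y^2/2+\nu\varepsilon(u^2+v^2)\big).
\end{equation}

\emph{Part (a).} By (M), $r=\eta/(\beta(u)\beta(v))$ lies in $\cG_\nu$ if $A'$ is large. Put
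\[
F_j(u,v)=\beta(u)\beta(v)\,r(u+j,v-j),\qquad X=y^2+(u+j)^2+(v-j)^2.
\]
Then $u^2+v^2\le6X$ and $j^2\le14X$. By \eqref{eq:bb}, the product of the bounds for the three factors is at most $Ce^{-\nu(1/2-6\varepsilon)X}$. With \eqref{eq:b3} this gives \eqref{eq:term} for $n=j$. The sum $\sum_{j\in N\Z}F_j$ is $\beta(u)\beta(v)$ times a function fixed by $B^N$, so it lies in $\cT$. By \eqref{eq:norm} it lies in $\cG_A$ and tends to $F_0=\eta$ as $N\to\infty$.

\emph{Part (b).} By symmetry we treat only $D_2$. The obstruction to solving $(D_2-z)\eta=\psi$ with rapid decay is the sum
\[
S\psi(u,v)=\sum_{n\in\Z}z^{-n}\psi(u,v+n).
\]
Steps 1 to 3 construct $\tau\in\cT\cap\cG_A$ with $S\tau=S\psi$.

\emph{Step 1: an infinite linear system.} Put
\[
\kappa=1/32,\qquad\lambda=\kappa\nu,\qquad n_m=-\lfloor\kappa|m|\rfloor,\qquad\Phi(m)=\lambda m|m|.
\]
For $m,j\in\Z$ and $|w|\le1$ let
\[
k_{m,j}(w)=z^{-j}\,\frac{\beta(w+n_m+j)}{\beta(w+n_m)}.
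\]
We claim that, uniformly in $m$ and $w$,
\begin{equation}\label{eq:dom}
|k_{m,j}(w)|\,e^{\Phi(m-j)-\Phi(m)}\le Ce^{-\lambda j^2/4}\qquad(j\ne0).
\end{equation}
Let $x=w+n_m$, so that $x\le1$ and $\big|x+\kappa|m|\big|\le2$. Since $\Phi'(m)=2\lambda|m|$ is $2\lambda$-Lipschitz,
\begin{equation}\label{eq:Phi}
\Phi(m-j)-\Phi(m)\le-2\lambda|m|j+\lambda j^2.
\end{equation}
If $x+j\le0$, then \eqref{eq:b2} gives $\log|k_{m,j}|\le2\lambda|m|j-\nu j^2+C|j|$. Adding \eqref{eq:Phi} proves \eqref{eq:dom}.

If $x+j>0$, then $j\ge1$ and $\kappa|m|\le j+2$, and \eqref{eq:b2} gives
\[
\log|k_{m,j}|\le\kappa\lambda m^2+32\varepsilon\lambda j^2+Cj.
\]
When $j\le|m|/2$, we use $\kappa\lambda m^2\le\lambda|m|j+Cj$ and \eqref{eq:Phi} to get
\[
\kappa\lambda m^2+\Phi(m-j)-\Phi(m)\le-\lambda j(|m|-j)+Cj\le-\lambda j^2+Cj.
\]
When $j>|m|/2$, we have $\kappa\lambda m^2\le\lambda j^2/8$ and
$\Phi(m-j)-\Phi(m)=-2\lambda\int_{m-j}^m|s|\,ds\le-\lambda j^2/2$.
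Since $32\varepsilon<1/8$, both cases give \eqref{eq:dom}.

Consider the real sequence space with norm $\sum_m|c_m|e^{\Phi(m)}$. Let $K(w)$ be the matrix whose entry in row $m-j$ and column $m$ is $k_{m,j}(w)$ if $j\in N\Z\setminus\{0\}$, and zero otherwise. By \eqref{eq:dom} we can fix $N$ so large that $\|K(w)\|\le1/2$ for all $|w|\le1$. Apply $(I+K(w))^{-1}$ to the unit vector at index $0$. This gives numbers $c_m(w)$ with
\begin{equation}\label{eq:bez}
\sum_{\substack{m\in\Z,\ j\in N\Z\\ m-j=i}}k_{m,j}(w)c_m(w)=\delta_{i,0}\qquad(i\in\Z).
\end{equation}

To bound their derivatives, write
\[
k_{m,j}(w)=z^{-j}e^{-\nu j(2w+2n_m+j)}\big(a(w+n_m+j)/a(w+n_m)\big)^\nu.
\]
Since $n_m\le0$, Lemma~\ref{lem:b} shows that \eqref{eq:dom} remains true for complex $w$ within $ce^{-2|j|}$ of $[-1,1]$. By Cauchy's estimate, $K$ is smooth in operator norm and
\[
\|K^{(l)}(w)\|\le C^{l+1}l!\sum_je^{2l|j|-\lambda j^2/4}\le C^{l+1}l!\,e^{8l^2/\lambda}.
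\]
For $l\ge1$, the $l$th derivative of $(I+K)^{-1}$, divided by $l!$, is a signed sum over the $2^{l-1}$ compositions $l=l_1+\dots+l_s$. Each summand is a product of the factors $K^{(l_i)}/l_i!$ and $s+1$ factors $(I+K)^{-1}$. Therefore
\begin{equation}\label{eq:c}
|c_m^{(l)}(w)|\le C^{l+1}l!\,e^{256\,l^2/\nu}\,e^{-\lambda m|m|}.
\end{equation}

\emph{Step 2: definition and size of $\tau$.} Let $\psi\in\cG_{A'}$. Take a cutoff $\rho$ with compact support in $(-1,1)$ and $\sum_n\rho(v+n)=1$, and put
\[
r(u,v)=\rho(v)\,S\psi(u,v)/\beta(u).
\]
The numerator lies in $\cG_{A'/2}$. By (M), $r\in\cG_\nu$ if $A'\ge A$ is large enough. Define
\begin{equation}\label{eq:F}
F_m(u,v)=\beta(u)\beta(v)\sum_{j\in N\Z}
\frac{z^{n_m}c_m(w)}{\beta(w+n_m)}\,r(\xi,w),
\qquad \xi=u+j-m,\quad w=v-n_m-j.
\end{equation}
Terms with $|w|\ge1$ are zero, so at most two values of $j$ contribute at any point. By \eqref{eq:b2}, \eqref{eq:bb} and \eqref{eq:c}, the product of the bounds for the factors of one term is at most $Ce^{\nu Y}$, where
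\[
Y=-y^2/2+\varepsilon(u^2+v^2)-\kappa m|m|+\kappa^2m^2-\xi^2+C|m|.
\]
Let $X=y^2+m^2+\xi^2$. From $u+v=\xi+w+m+n_m$ and $n_m\le0$ we get
\[
m_-\le|\xi|+y+1,\qquad |u|+|v|\le|\xi|+|m|+2y+1.
\]
Thus $m_-^2\le3(\xi^2+y^2+1)$ and $u^2+v^2\le7(X+1)$. Since $-m|m|=-m^2+2m_-^2$,
\begin{align*}
Y&\le-(\tfrac12-6\kappa)y^2-(\kappa-\kappa^2)m^2-(1-6\kappa)\xi^2+7\varepsilon X+C|m|+C\\
&\le-(\tfrac1{40}-7\varepsilon)X+C\le-\tfrac1{500}(u^2+v^2+m^2)+C.
\end{align*}
Leibniz's rule, \eqref{eq:b3} and \eqref{eq:c} now give \eqref{eq:term} for $n=m$. Hence $\tau=\sum_mF_m$ lies in $\cG_A$. The sum over $j$ in \eqref{eq:F} is fixed by $B^N$. So is $\tau/(\beta(u)\beta(v))$, and therefore $\tau\in\cT$.

\emph{Step 3: the identity $S\tau=S\psi$.} The series for $S\tau$ converges absolutely by Step 2. In it, substitute $n=q+n_m+j$, which makes $w=v+q$. By \eqref{eq:bez},
\begin{align*}
S\tau(u,v)&=\beta(u)\sum_qz^{-q}\sum_{m\in\Z,\ j\in N\Z}k_{m,j}(v+q)\,c_m(v+q)\,r(u+j-m,v+q)\\
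&=\beta(u)\sum_qz^{-q}r(u,v+q)=S\psi(u,v).
\end{align*}
The last equality uses $S\psi(u,v+q)=z^qS\psi(u,v)$.

\emph{Step 4: conclusion.} The function $\psi_1=\psi-\tau\in\cG_A$ has $S\psi_1=0$. So the two series in
\[
\eta(u,v)=\sum_{n\ge1}z^{n-1}\psi_1(u,v-n)=-\sum_{n\ge0}z^{-n-1}\psi_1(u,v+n)
\]
agree, and $(D_2-z)\eta=\psi_1$. Use the first series for $v\le0$ and the second for $v\ge0$. In each case the square of the second argument is at least $v^2+n^2$, so $\eta\in\cG_A$. Thus $D_2-z$ is solvable.

Finally, \eqref{eq:b1} gives
\[
\big(D_2+1/Q(e^v)\big)\big(b(v)\eta\big)=b(v+1)\,(D_2+1/\gamma)\eta.
\]
Given $\psi$, apply the case $z=-1/\gamma$ to $\psi/b(v+1)$. By (M) and $b(v+1)\in\cT$, the operator $D_2+1/Q(e^v)$ is solvable.
\end{proof}

Next we construct a positive density on the line whose characteristic function is annihilated, near $0$ and near infinity, by a product of these operators.

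\begin{lem}\label{lem:seed}
There are an even Schwartz density $f_0$ on $\R$, with compactly supported characteristic function $g$, and an integer $J\ge0$ with the following properties. First,
\[
f_0(x)\ge c\exp(-2\log_+^2|x|).
\]
Second, let $D$ be the unit shift in $u$ and put
\begin{equation}\label{eq:R}
R=\Big(\prod_{j=-2}^J(D-e^j)\Big)\big(D+1/Q(e^u)\big).
\end{equation}
Then $R[g(e^u)]$ has compact support and is in the Gevrey class of order two.
\end{lem}

\begin{proof}
Define $q_n>0$ by $\sum_{n\ge0}q_n=1$ and
\[
q_n/q_{n-1}=-Q(ie^{-n})=\sum_k\sinh^2(\pi\theta_ke^{-n})\qquad(n\ge1).
\]
Then $\log q_n=-n^2+O(n+1)$. Consider the following mixture of Laplace densities and its characteristic function:
\[
f_1(x)=\frac12\sum_{n\ge0}q_ne^{-n}\exp(-e^{-n}|x|),\qquad
G(t)=\sum_{n\ge0}\frac{q_n}{1+e^{2n}t^2}.
\]
All moments of $f_1$ are finite, so $G$ is smooth. The term $n=\lceil\log_+|x|\rceil$ gives $f_1(x)\ge c\exp(-2\log_+^2|x|)$. Moreover,
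\[
h(t):=G(t)+Q(t)G(et)=\frac{q_0}{1+t^2}+\sum_{n\ge1}q_{n-1}e^{-2n}\,
\frac{Q(t)-Q(ie^{-n})}{t^2+e^{-2n}}.
\]
Since $Q$ is an entire function of $t^2$, the last quotients are entire and uniformly bounded on the unit disc. So $h$ extends holomorphically to $|t|<1$.

Fix $\delta\in(0,1)$ such that $Q$ has no complex zero in $0<|t|\le\delta$. Work in the space of even functions that are continuous on $|t|\le\delta$, holomorphic inside and real on the real axis, with the supremum norm. For $H$ in this space write $H/Q=\sum_{j\ge-2}a_jt^j$, and put
\[
T_JH(t)=\sum_{j>J}a_j(t/e)^j.
\]
Cauchy's estimate gives $\|T_J\|\le Ce^{-J}$. For large $J$ the equation $k=-T_J(h+k)$ therefore has a solution, with $\|k\|\le Ce^{-J}$ and $k(0)=0$. Let $a_j$ now denote the coefficients for $H=h+k$. For small $t>0$,
\begin{equation}\label{eq:laurent}
(G+k)(et)+\frac{(G+k)(t)}{Q(t)}=k(et)+\frac{h(t)+k(t)}{Q(t)}=\sum_{j=-2}^Ja_jt^j.
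\end{equation}

Take an even cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\Lambda\ge1$ put
\[
g(t)=G(t)\chi(t/\Lambda)+k(t)\chi(4t/\delta).
\]
This function is real, even, smooth and compactly supported, and $g(0)=1$. Its inverse Fourier transform $f_0$ is a real even Schwartz function of integral one. For real $t\ne0$, the function $G$ is holomorphic and $O(t^{-2})$ on the disc of radius $|t|/2$ about $t$. Cauchy's estimates for $G$ and $k$ give
\[
\|(g-G)^{(l)}\|_{L^1}\le C^{l+1}(l!)^2(e^{-J}+\Lambda^{-1}),
\]
with $C$ independent of $J$ and $\Lambda$. Integrating by parts and optimizing over $l$, we get
\[
|f_0(x)-f_1(x)|\le C(e^{-J}+\Lambda^{-1})e^{-c\sqrt{|x|}}.
\]
For large $J$ and $\Lambda$ this is at most $f_1(x)/2$, which proves the lower bound.

The function $R[g(e^u)]$ vanishes for large negative $u$ by \eqref{eq:laurent}, and for large positive $u$ because $g$ has compact support. It is in the Gevrey class of order two, because that class is locally preserved by products and by composition with analytic maps.
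\end{proof}

The last lemma returns to the original coordinates.

\begin{lem}\label{lem:four}
For $\eta\in\cG_A$ let $\tilde\eta(t)=\eta(\log|t_1|,\log|t_2|)$, with $\tilde\eta=0$ on the axes. Then $\tilde\eta$ is a Schwartz function, its inverse Fourier transform $\check\eta$ is real, and
\[
|\tilde\eta(t)|\le\|\eta\|_A\,e^{-A\log_+^2|t|},\qquad
|\check\eta(x)|\le C_A\|\eta\|_A\,e^{-(A/8)\log_+^2|x|}.
\]
\end{lem}

\begin{proof}
We have $\partial_{t_1}^l=t_1^{-l}\partial_u(\partial_u-1)\cdots(\partial_u-l+1)$, and likewise for $t_2$. Gaussian decay in $(u,v)$ thus makes all derivatives of $\tilde\eta$ tend to zero at the axes and decay rapidly at infinity. The first bound is immediate, and $\check\eta$ is real because $\tilde\eta$ is real and even. Also
\[
\|\partial_{t_1}^l\tilde\eta\|_{L^1}\le4\,l!\,e^{l^2/A}\|\eta\|_A\iint e^{(1-l)u+v-A(u^2+v^2)}\,du\,dv
\le C_A\|\eta\|_A\,e^{2l^2/A},
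\]
and the same holds for $t_2$. Hence $|\check\eta(x)|\le C_A\|\eta\|_A|x|^{-l}e^{2l^2/A}$. Take $l=\lfloor(A/4)\log_+|x|\rfloor$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pos}]
Suppose that \eqref{eq:rel} holds. If $d=0$, then $\varphi=0$ almost everywhere, which is impossible because $\varphi$ is continuous and $\varphi(0)=1$. Let $d\ge1$. Choose positive $\omega_1,\dots,\omega_p$ with sum one such that $\Pi(t)=\prod_k|t_k|^{\omega_k}$ takes distinct values at the $\sigma_j$. The function $\Pi$ is multiplicative and $\Pi(t)\le|t|$. After relabelling and rescaling $t$, we may assume that $\sigma_0=(1,\dots,1)$ and that $\Pi(\sigma_j)\ge e^\delta>1$ for $j\ge1$. Wherever $P_0(t)\ne0$,
\[
|\varphi(t)|\le\frac{C}{|P_0(t)|}\max_{1\le j\le d}|\varphi(\sigma_jt)|.
\]
Fix $t$ with $\varphi(t)\ne0$ and $\Pi(t)>0$ for which Lemma~\ref{lem:small} holds with $P=P_0$. Iterating $n$ times gives
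\[
|\varphi(t)|\le C^ne^{C_tn^2}M\big(e^{\delta n}\Pi(t)\big).
\]
For large $r$ take $n=\lceil\delta^{-1}\log(r/\Pi(t))\rceil$. We obtain $M(r)\ge|\varphi(t)|\exp(-C\log^2r)$, with $C$ independent of $r$. This contradicts \eqref{eq:cond}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:neg}]
We may assume $A\ge32$. First let $p=2$. Take $f_0$ and $g$ from Lemma~\ref{lem:seed}, and put $\psi_0(u,v)=g(e^u)g(e^v)$. Let $R_1$ and $R_2$ be the operator \eqref{eq:R} acting in $u$ and in $v$. By Lemma~\ref{lem:seed}, $R_1R_2\psi_0$ lies in every space $\cG_{A'}$. By Lemma~\ref{lem:key}(b), $R_1R_2$ is solvable. So, with $A'$ from Lemma~\ref{lem:key}(a), there is $\eta_0\in\cG_{A'}$ such that $R_1R_2(\psi_0-\eta_0)\in\cT$. By Lemma~\ref{lem:key}(a) we can choose $\tau\in\cT\cap\cG_A$ so that $\eta=\tau-\eta_0$ has arbitrarily small norm $\|\eta\|_A$. Since $R_1R_2\tau\in\cT$,
\begin{equation}\label{eq:fin}
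R_1R_2(\psi_0+\eta)\in\cT.
\end{equation}
Put
\[
f(x)=f_0(x_1)f_0(x_2)+\check\eta(x),\qquad\varphi(t)=g(t_1)g(t_2)+\tilde\eta(t).
\]
We have $f_0(x_1)f_0(x_2)\ge c\exp(-4\log_+^2|x|)$. By Lemma~\ref{lem:four}, $f$ is a strictly positive Schwartz function once $\|\eta\|_A$ is small, and (ii) holds. Its integral is $\varphi(0)=1$. Since $\tilde\eta$ vanishes on the axes, both margins have the compactly supported characteristic function $g$. Theorem~\ref{thm:pos} gives (iii).

By \eqref{eq:fin} there is a nonzero finite sum $L=\sum_nk_nB^n$, with $k_n\in\F$, such that $LR_1R_2(\psi_0+\eta)=0$. Expand $LR_1R_2$ in the monomials $D_1^mD_2^n$, with coefficients in $\F$ on the left. Its leading coefficient in the lexicographic order is a product of shifts of nonzero elements of $\F$, so it is nonzero. Clearing denominators gives
\[
\sum_{m,n}P_{m,n}(t)\,\varphi(e^mt_1,e^nt_2)=0
\]
almost everywhere in the positive quadrant. The sum is finite, and the $P_{m,n}$ are trigonometric polynomials, even in each variable and not all zero. By evenness and continuity the identity holds on $\R^2$. Lemma~\ref{lem:rel} gives (iv).

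For $p>2$, multiply $f$ by standard normal densities in the other coordinates. Properties (i)--(iii) persist, and so does the relation, with scale one in the new coordinates.

It remains to prove denseness. Take $f$ as above with $A+1$ in place of $A$, and write its relation as \eqref{eq:rel}. The densities $\delta^{-p}f(x/\delta)$ form an approximate identity. Hence every density is an $L^1$-limit of finite convex combinations of their translates, each combination using one value of $\delta$. Such a combination has characteristic function $\varphi_1(t)=P(t)\varphi(\delta t)$, where $P$ is a trigonometric polynomial with $P(0)=1$ and $|P|\le1$. It satisfies (i) and (ii), and Theorem~\ref{thm:pos} gives (iii). Finally,
\[
\sum_j\Big(P_j(\delta t)\prod_{i\ne j}P(\sigma_it)\Big)\varphi_1(\sigma_jt)\equiv0,
\]
so it satisfies (iv).
\end{proof}

The kernels constructed above have tails at least as heavy as a log-normal tail. This leaves the following question.

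\medskip
\noindent\textbf{Open Problem}: For $p\ge2$, is every compactly supported $C^\infty$ density on $\R^p$ identifiable?

\section{Conclusions}

Finite mixtures with coordinatewise locations and positive scales are identifiable whenever the characteristic function of the kernel decays faster than $\exp(-A\log^2|t|)$ for every $A$. In dimension two and higher no fixed $A$ is enough, even for strictly positive Schwartz kernels with identifiable margins. The construction does not give the smallest number of components at which identifiability fails, and we make no claim of sharpness in dimension one.

\begin{thebibliography}{99}
\bibitem{Bez} J.-P. B\'ezivin, Sur les \'equations fonctionnelles aux $q$-diff\'erences, \emph{Aequationes Math.} 43 (1992), 159--176.
\bibitem{B} A. Bourouihiya, On the linear independence of finite wavelet systems generated by Schwartz functions or functions with certain behavior at infinity, arXiv:1910.12289.
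\bibitem{BS} M. Bownik and D. Speegle, Linear independence of time-frequency translates of functions with faster than exponential decay, \emph{Bull. Lond. Math. Soc.} 45 (2013), 554--566.
\bibitem{CL} O. Christensen and A. M. Lindner, Lower bounds for finite wavelet and Gabor systems, \emph{Approx. Theory Appl.} 17 (2001), 18--29.
\bibitem{DL} I. Daubechies and J. C. Lagarias, Two-scale difference equations I. Existence and global regularity of solutions, \emph{SIAM J. Math. Anal.} 22 (1991), 1388--1410.
\bibitem{DX} A. Dubickas and Z. Xu, Refinement equations and spline functions, arXiv:0804.2203.
\bibitem{FPVV} M. Faulhuber, P. Petersen, J. T. van Velthoven and F. Voigtlaender, Linear dependence of time-frequency shifts of a Schwartz function, arXiv:2608.05044.
\bibitem{HN} N. Ho and X. Nguyen, On strong identifiability and convergence rates of parameter estimation in finite mixtures, \emph{Electron. J. Stat.} 10 (2016), 271--307.
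\bibitem{HMG} H. Holzmann, A. Munk and T. Gneiting, Identifiability of finite mixtures of elliptical distributions, \emph{Scand. J. Statist.} 33 (2006), 753--763.
\bibitem{MA} H. J. Malik and B. Abraham, Multivariate logistic distributions, \emph{Ann. Statist.} 1 (1973), 588--590.
\bibitem{MP} G. McLachlan and D. Peel, \emph{Finite Mixture Models}, Wiley, 2000.
\bibitem{R} V. A. Rvachev, Compactly supported solutions of functional-differential equations and their applications, \emph{Russian Math. Surveys} 45 (1990), 87--120.
\bibitem{Shi} Z. Shi, Finite and compactly supported mixtures of multivariate logistic laws, arXiv:2612.10568.
\bibitem{SZH} Z. Q. Shi, T. R. Zheng and J. Q. Han, Identifiability of multivariate logistic mixture models, arXiv:1208.3546.
\bibitem{T63} H. Teicher, Identifiability of finite mixtures, \emph{Ann. Math. Statist.} 34 (1963), 1265--1269.
\bibitem{T67} H. Teicher, Identifiability of mixtures of product measures, \emph{Ann. Math. Statist.} 38 (1967), 1300--1302.
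\bibitem{YS} S. J. Yakowitz and J. D. Spragins, On the identifiability of finite mixtures, \emph{Ann. Math. Statist.} 39 (1968), 209--214.
\end{thebibliography}

\end{document}
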